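# Polynomial energies for Belief Networks: two Picard theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field schemes of Bhattacharyya and Keerthi replace the energy of each unit of a belief network by a polynomial. We ask whether some activation function makes such a replacement exact, or nearly so. We consider binary units with probabilities strictly between 0 and 1. If both log-probabilities of a unit have degree at most $d$ in its parents, we show that it depends on at most $K^d$ of them, where $K$ is an absolute constant. This is optimal up to the value of $K$. The result is stable. If the probabilities lie in $[c,1-c]$ and are at root mean square distance at least $\Delta$ from every function of $K^d$ parents, then every replacement of degree $d$ errs by at least $c(\Delta/K^d)^{Kd}$ at some state. We also characterize the units whose Taylor scheme converges at every mean vector. No such unit fires with probability below $0.008$ in one state of its parents and above $0.992$ in another. We find the exact threshold, which is attained by an activation built from the elliptic modular function.

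## 1. Introduction

Belief networks (BNs) specify a distribution through the conditional probability of each unit given its parents (Pearl, 1988; Neal, 1992). Boltzmann machines (BMs) specify one through a polynomial energy. A BN is easy to sample from, while a BM of low order is well suited to mean-field theory, because the factorial average of its energy is explicit.

Saul, Jaakkola and Jordan (1996) handled the non-polynomial energy of a sigmoid BN with additional variational parameters. Bhattacharyya and Keerthi (2001) proposed a method for every analytic activation function. They expand the energy about the mean fields, which turns the BN into a higher-order BM, and then apply the expansion of Plefka (1982). They left the validity of the first expansion open.

This generality suggests a question. Could the activation be designed so that little or nothing is lost in passing to a polynomial? The noisy-or goes half way, since the log-probability that a unit is off is linear in its parents. To go the whole way we need polynomials $a,b$ with

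$$e^{a}+e^{b}=1. \tag{1}$$

Over the complex numbers, Picard's theorem allows only constant solutions. But a BN needs (1) only at the vertices of a cube, where non-constant solutions exist. The star–triangle transformation is one (Fisher, 1959), and every Boolean function of low degree gives another. Our main aim is to find how many variables an exact or approximate solution can depend on.

The closest earlier results concern functions with a fixed finite set of values. Nisan and Szegedy (1994) proved that a Boolean function of degree $d$ depends on at most $d2^{d-1}$ variables. Chiarelli, Hatami and Saks (2020) improved this to $O(2^d)$, and Kindler and Safra (2002) proved a stable version. Extensions to other finite ranges have constants that depend on the range (see Dinur, Filmus, & Harsha, 2017). These arguments use the gaps between the allowed values. Equation (1) has no such gaps, and different parents may act on widely different scales.

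Equation (1) also describes a self-normalized log-linear model. Andreas, Rabinovich, Klein and Jordan (2015) gave particular models with linear features that are hard to self-normalize. Montúfar and Rauh (2016) and di Sarra and Roudi (2026) studied the interactions that hidden units with specified activations generate. We know of no earlier lower bound that covers every activation and every degree.

Section 2 fixes the setting. Our main result is in Section 3. A unit whose two log-probabilities have degree $d$ depends on at most $2^{O(d)}$ parents, and an approximate version holds for probabilities bounded away from 0 and 1. The same section determines when the Taylor scheme converges at every mean vector. Section 4 treats the standard activations, and the appendices prove two lemmas.

## 2. Review of BNs and the Taylor Schemes

The networks of Bhattacharyya and Keerthi (2001) have units $S_i\in\{0,1\}$ and energy

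$$E=-\sum_i\{S_i\ln f(M_i)+(1-S_i)\ln(1-f(M_i))\},\qquad M_i=\sum_{j<i}w_{ij}S_j+h_i,$$

where $f$ is analytic with values in $(0,1)$. The sigmoid $\sigma(t)=1/(1+e^{-t})$ and the noisy-or $1-e^{-t}$ are the usual choices.

We study one unit at a time. Write $x\in\{0,1\}^n$ for the state of its parents, $M(x)$ for its field, and $F(x)=f(M(x))$ for its *table*. Every table with values in $(0,1)$ arises in this way: take the weights $2^j$, and let $f$ be $\sigma$ composed with an interpolating polynomial.

Let $\overline M$ be the mean of $M$ under a factorial distribution with means $\vec u$, and let $X=M-\overline M$. The scheme of order $C$ replaces $\ln f$ and $\ln(1-f)$ by their Taylor polynomials of order $C$ at $\overline M$. If the unit itself has mean $u_0$, its contribution to the energy part of the objective $\widehat G_{1C}$ is

$$-\sum_{k=0}^{C}\frac{\langle X^k\rangle}{k!}\Big\{u_0(\ln f)^{(k)}(\overline M)+(1-u_0)(\ln(1-f))^{(k)}(\overline M)\Big\}. \tag{2}$$

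The objectives $\widehat G_{MC}$ apply Plefka's expansion of order $M$ to the same polynomial energy.

We allow any polynomials in place of the Taylor polynomials. Let $\varepsilon_d(F)$ be the least $\varepsilon$ for which there are polynomials $a,b$ of degree at most $d$ with

$$|a(x)-\ln F(x)|\le\varepsilon,\qquad |b(x)-\ln(1-F(x))|\le\varepsilon\qquad\text{for all }x\in\{0,1\}^n. \tag{3}$$

For every $\vec u$, the scheme of order $C$ therefore errs in the energy of the unit by at least $\varepsilon_C(F)$ at some state.

The *order* of $F$ is the least $d$ with $\varepsilon_d(F)=0$. It measures the complexity of explaining away. If the parents are independent a priori, the order is at most $d$ exactly when both of their posteriors, given the unit, are BMs of order at most $d$.

Finally, $\Delta_k(F)$ denotes the least root mean square distance, for uniform $x$, from $F$ to a function of at most $k$ parents.

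## 3. Polynomial Energies and BNs

In this section we first bound the number of parents that a polynomial energy can accommodate. We then turn to the limit $C\to\infty$.

### 3.1 The Number of Parents

**Theorem 1.** *There is an absolute constant $K$ such that, for all $n,d\ge1$, all $0<c\le1/2$ and every table $F:\{0,1\}^n\to[c,1-c]$,*

$$\varepsilon_d(F)\ \ge\ c\left(\frac{\Delta_{K^d}(F)}{K^d}\right)^{Kd}.$$

The constants do not depend on $n$, and $c$ plays no role when the error is zero.

**Corollary.** *A table of order $d\ge1$ with values in $(0,1)$ depends on at most $K^d$ parents. For $n\ge2$, the least order of a table that depends on all of its $n$ parents lies between $\log_Kn$ and $\lceil\log_2n\rceil+1$.*

For the last bound, use $k=\lceil\log_2n\rceil$ parents as an address. Let $g(x)$ be the addressed one of the other $n-k$ parents, or $0$ if the address is unused. Then $g$ is Boolean, has degree $k+1$, and depends on all parents. For $F=(1+g)/3$, both logarithms are affine in $g$.

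The corollary also limits the summing out of units. Suppose that a positive distribution, and its marginal after one unit is removed, are both BMs of order at most $d$. Then that unit interacts with at most $K^d$ others, because its two conditional log-probabilities are differences of polynomials of degree at most $d$.

### 3.2 Proof of Theorem 1

Fix $a,b$ satisfying (3) with $\varepsilon=\varepsilon_d(F)$, and put $\eta=a-b$. A star denotes the exact function, so $a^*=\ln F$, $b^*=\ln(1-F)$ and $\eta^*=a^*-b^*$. The constants $K_1,K_2,K_3$ are absolute positive integers.

For a vector $v$ and a set $A$, write $v^A=\prod_{j\in A}v_j$. Let $\partial_Ap(x)$ be the coefficient of $y^A$ in the multilinear polynomial $y\mapsto p(x\oplus y)$. In terms of the Fourier–Walsh coefficients of $p$, for uniform $x$,

$$\mathbb E(\partial_Ap)^2=4^{|A|}\sum_{T\supseteq A}\hat p(T)^2. \tag{4}$$

The *influence* of parent $j$ is $I_j(p)=\mathbb E(\partial_jp)^2$.

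Bonami's inequality states that $\|p\|_4\le3^{d/2}\|p\|_2$ when $\deg p\le d$ (O'Donnell, 2014, Chapter 9). By the Minkowski and Paley–Zygmund inequalities, any sum $Y$ of squares of such polynomials satisfies

$$\mathbb EY^2\le9^d(\mathbb EY)^2,\qquad \Pr(Y\ge\tfrac12\mathbb EY)\ge\tfrac14\,9^{-d}. \tag{5}$$

#### 3.2.1 Strong and Weak Parents

Parents of large influence are counted in Appendix A.

**Lemma 1.** *If $0<\nu\le1$ and $\varepsilon\le c\sqrt\nu/64$, then at most $K_1^d/\nu$ parents have $I_j(\eta)\ge\nu$.*

The difficulty lies with parents of very small influence. We will magnify them. Fix a state $x$, a set $J$ of parents, and weights $s_j\ge1$ for $j\in J$. Define

$$D_j(p)=\sum_{A:\,j\in A\subseteq J}s^A(\partial_Ap(x))^2,\qquad D(p)=\sum_{j\in J}D_j(p),\qquad \Lambda=2+\sum_{j\in J}s_j.$$

Put $\tau=27^{-d}/32$. The next lemma, proved in Appendix B, says that magnified influences which are all small cannot have a large sum.

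**Lemma 2.** *If $D_j(a)+D_j(b)\le\tau$ for every $j\in J$, and $\varepsilon\le c\Lambda^{-25d}$, then $D(a)+D(b)\le K_2^d$.*

#### 3.2.2 Balancing the Influences

We now choose weights that make the influences comparable. As in matrix scaling, they solve a minimization problem.

**Lemma 3.** *If $0<\delta\le1$ and $\varepsilon\le c(\delta/K_3^d)^{K_3d}$, then fewer than $K_3^d$ parents have $I_j(\eta)\ge\delta^2$.*

*Proof.* Set

$$\mu=\frac{\tau}{2d\,9^d},\qquad \nu=\frac{\mu}{4\cdot5^d},$$

and let $m$ be the least integer with $m\,5^{-d}\mu/(4d^2)>K_2^d$. The numbers $1/\mu$, $1/\nu$ and $m$ are at most exponential in $d$. So for $K_3$ large enough we have

$$\varepsilon\le c\sqrt\nu/64,\qquad \varepsilon\le c(2+m\delta^{-2})^{-25d},\qquad K_1^d/\nu+m\le K_3^d.$$

By Lemma 1, it suffices to rule out a set $U$ of $m$ parents with $\delta^2\le I_j(\eta)<\nu$.

Let $\omega(T)=\hat a(T)^2+\hat b(T)^2$. Since $|\partial_ja^*|\le|\partial_j\eta^*|$, we have $I_j(a)^{1/2}\le I_j(\eta)^{1/2}+6\varepsilon$, and likewise for $b$. Also $I_j(\eta)\le2I_j(a)+2I_j(b)$. Hence

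$$\delta^2/8\le\sum_{T\ni j}\omega(T)\le2\nu\qquad(j\in U). \tag{6}$$

Minimize

$$\sum_T\omega(T)\,\ell^{T\cap U}-\mu\sum_{j\in U}\ln\ell_j\qquad\text{over }\ell\in[5,\infty)^U.$$

The lower bound in (6) ensures that a minimum exists. Let $J=\{j:\ell_j>5\}$ at the minimum. The first-order conditions are

$$\sum_{T\ni j}\omega(T)\,\ell^{T\cap U}\ge\mu\quad(j\in U),\qquad\text{with equality for }j\in J. \tag{7}$$

For $j\in U\setminus J$, the sets $T$ that miss $J$ contribute at most $5^d\cdot2\nu=\mu/2$ to (7). The sets that meet $J$ have total weight at most $|J|\mu$, and each contains at most $d-1$ elements of $U\setminus J$. Thus $|U\setminus J|\mu/2\le(d-1)|J|\mu$, which gives $|J|\ge m/(2d)$.

For $j\in J$ take $s_j=(\ell_j-1)/4$. By (6) and (7), $1\le s_j\le8\mu/\delta^2\le\delta^{-2}$. Choose the state $x$ uniformly, and put $Y_j=D_j(a)+D_j(b)$. By (4) and (7),

$$\mathbb EY_j=(1-\ell_j^{-1})\sum_{T\ni j}\omega(T)\,\ell^{T\cap J}\in[5^{-d}\mu,\ \mu].$$

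Now discard the parents with $Y_j>\tau$, leaving a set $J'$. When $D$ is recomputed for $J'$,

$$D(a)+D(b)\ge\sum_{\emptyset\ne A\subseteq J'}s^A\big[(\partial_Aa)^2+(\partial_Ab)^2\big]\ge\sum_{j\in J}\Big(\frac{Y_j}{d}-\frac{Y_j^2}{\tau}\Big).$$

By (5) and the choice of $\mu$, the right side has expectation at least

$$\frac1{2d}\sum_{j\in J}\mathbb EY_j\ge\frac{m\,5^{-d}\mu}{4d^2}>K_2^d.$$

Some state $x$ therefore has $D(a)+D(b)>K_2^d$ on $J'$. But $J'$ satisfies both hypotheses of Lemma 2, a contradiction. ∎

#### 3.2.3 Merging Parents

It remains to handle many tiny influences with a large sum. We use the standard device of flipping variables in blocks.

Let $\Delta=\Delta_{K^d}(F)$, and suppose that $\varepsilon<c(\Delta/K^d)^{Kd}$. Put

$$L=4\cdot9^dK_3^d,\qquad \delta=\Delta/\sqrt{dL}.$$

If $K$ is large enough, then $K\ge K_3$, $\varepsilon\le\Delta$, and Lemma 3 applies with this $\delta$. So the set $H=\{j:I_j(\eta)\ge\delta^2\}$ has fewer than $K^d$ elements.

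Let $\eta_H$ be the conditional expectation of $\eta$ given the parents in $H$. Since $F=\sigma(\eta^*)$ and $\sigma$ is $\frac14$-Lipschitz,

$$\Delta\le\|F-\sigma(\eta_H)\|_2\le\tfrac14\big(2\varepsilon+\|\eta-\eta_H\|_2\big).$$

Hence $\sum_{j\notin H}I_j(\eta)\ge4\|\eta-\eta_H\|_2^2\ge16\Delta^2$.

Collect the parents outside $H$ into blocks, closing a block as soon as its total influence reaches $4d\delta^2$. Each block has total influence below $5d\delta^2$, so we obtain at least $L$ blocks.

The sets $T$ that meet a given block carry Fourier weight $\sum\hat\eta(T)^2\ge\delta^2$. A random subset of the block meets each of them in an odd number of elements with probability $1/2$. So there are disjoint sets $B_1,\dots,B_L$, which we identify with their indicator vectors, such that

$$\mathbb E\big(\eta(x\oplus B_l)-\eta(x)\big)^2\ge2\delta^2.$$

For each $x$, consider the table $y\mapsto F(x\oplus y_1B_1\oplus\dots\oplus y_LB_L)$ on $\{0,1\}^L$. The same substitution in $a$ and $b$ preserves (3) and the degree bound. The influence of $y_l$ on the substituted $\eta$ is a sum of squares of polynomials in $x$ of degree at most $d$, and its mean is at least $2\delta^2$.

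By (5), for some $x$ at least $L\,9^{-d}/4=K_3^d$ of these influences are at least $\delta^2$. This contradicts Lemma 3 for the new table, and proves Theorem 1. ∎

### 3.3 Convergence of the Taylor Scheme

One might give up exactness at a finite order and ask only for convergence. Consider a unit with a non-constant field. Rescale the argument of $f$ so that the least and greatest values of the field are $0$ and $1$. We say that the scheme *converges at the unit* if (2) has a finite limit as $C\to\infty$ for all means $u_0\in(0,1)$ and $\vec u\in(0,1)^n$.

Define

$$\Omega=\{|z|<1\}\cup\{|z-1|<1\},\qquad \Phi(z)=i\tan\Big(\frac\pi4-\frac34\arctan\frac{2z-1}{\sqrt3}\Big).$$

Let $\lambda$ be the elliptic modular function. It is a covering map from the upper half-plane onto $\mathbb C\setminus\{0,1\}$. The function $t\mapsto\lambda(it)$ decreases from $1$ to $0$ on $(0,\infty)$, and $\lambda(i/t)=1-\lambda(it)$ (Ahlfors, 1979).

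**Theorem 2.** *Let $f:[0,1]\to(0,1)$ be analytic.*

*(i) The scheme converges at the unit if and only if $f$ extends holomorphically to $\Omega$ without taking the values $0$ and $1$. The polynomial energy of the unit then tends to its true energy at every state.*

*(ii) Suppose that the scheme converges, and that the unit fires with probability at most $\alpha$ in one state of its parents and at least $1-\alpha$ in another. Then*

$$\alpha\ge\lambda\big(i(1+\sqrt2)\big)=0.00809\ldots$$

*Equality is attained by the increasing activation $f=\lambda\circ\Phi$.*

*Proof.* (i) Suppose that the scheme converges. Using two values of $u_0$, we see that the series for $\ln f$ and for $\ln(1-f)$ converge separately.

The mean field $\overline M$ can be any $t\in(0,1)$. For $t\ne1/2$, the variable $X$ has a unique value of largest modulus, so $|\langle X^k\rangle|^{1/k}\to\max(t,1-t)$. Both Taylor series at $t$ therefore have radius at least $\max(t,1-t)$. Letting $t$ tend to $0$ and to $1$ extends both logarithms to $\Omega$. Equation (1) persists there, so $f$ omits $0$ and $1$.

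Conversely, $\Omega$ is simply connected, so an extension that omits $0$ and $1$ has holomorphic logarithms $\ln f$ and $\ln(1-f)$. For each $t\in(0,1)$, the domain $\Omega$ contains the closed disc of centre $t$ and radius $\max(t,1-t)$. Both series thus converge to the correct values on all of $[0,1]$.

(ii) We follow the classical proof of the theorems of Picard and Landau. The boundary of $\Omega$ consists of two circular arcs joining $(1\pm i\sqrt3)/2$, which pass through $-1$ and $2$. The arctangent in $\Phi$ therefore maps $\Omega$ onto the strip $|\mathrm{Re}\,\zeta|<\pi/3$, and $\Phi$ maps $\Omega$ conformally onto the upper half-plane. It sends $[0,1]$ to the segment from $i(1+\sqrt2)$ to $i/(1+\sqrt2)$, which has hyperbolic length $2\ln(1+\sqrt2)$.

Lift $f$ to $f=\lambda\circ g$, with $g(0)$ on the imaginary axis. By uniqueness of path lifting, $g([0,1])$ lies on that axis. We may assume that $\alpha=\lambda(it)$ with $t>1$. The two states then have lifts at hyperbolic distance at least $2\ln t$. The Schwarz–Pick lemma, applied to $g\circ\Phi^{-1}$, gives $t\le1+\sqrt2$. The choice $g=\Phi$ gives equality. ∎

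In particular, no non-constant activation on an unbounded interval makes the scheme converge for all admissible weights and biases. By (i) it would extend to an entire function omitting two values.

## 4. Examples

In this section we compare the standard activations with the extremal ones. All weights are taken to be nonzero.

**Noisy-or.** Let $h>0$. The expansion $\ln(1-e^{-t})=-\sum_{r\ge1}e^{-rt}/r$ shows that the coefficient of $x_1\cdots x_n$ in $\ln F$ is

$$-\sum_{r\ge1}\frac{e^{-rh}}r\prod_j(e^{-rw_j}-1).$$

All terms have the same sign, so the order is $n$.

Put $W=\sum_jw_j$. The rescaled activation vanishes at $(-h+2\pi ik)/W$ for integers $k$. By Theorem 2, the scheme converges exactly when $h\ge W$. Under this condition, the least value of $\alpha=\max(1-e^{-h},e^{-h-W})$ is $(3-\sqrt5)/2$.

**Sigmoid.** Suppose that the order is $d$. By complementing parents we may assume that the weights are positive. Form $\lfloor n/(d+1)\rfloor$ disjoint groups of $d+1$ parents, and switch the groups on one after another.

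The mixed difference of $\ln(1+e^{M})$ over each group vanishes. It is a positive multiple of an average of $\sigma^{(d)}$ over the interval that the field crosses, so this interval contains a zero of $\sigma^{(d)}$ in its interior. Now $\sigma^{(d)}$ is $\sigma(1-\sigma)$ times a polynomial of degree $d-1$ in $\sigma$, and has at most $d-1$ real zeros. Hence $n<d(d+1)$.

For convergence, write the rescaled activation as $\sigma(w(z-z_0))$, where by symmetry $w>0$ and $z_0\le1/2$. If $\alpha<1/2$ then $z_0>0$. The poles $z_0\pm i\pi/w$ must avoid $\Omega$, so

$$wz_0\le\frac{\pi z_0}{\sqrt{1-z_0^2}}\le\frac{\pi}{\sqrt3}.$$

Thus $\alpha\ge\sigma(-\pi/\sqrt3)$, with equality for $z_0=1/2$ and $w=2\pi/\sqrt3$.

| Activation | Least order with $n$ relevant parents | Least $\alpha$ with a convergent scheme |
|---|---|---|
| Noisy-or | $n$ | $0.382$ |
| Sigmoid | more than $\sqrt n-1$ | $0.140$ |
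| Best possible | $\Theta(\log n)$ | $0.0081$ |

Table 1: Limits of polynomial energies. The two entries in the last row are attained by different activations.

**The exponent in Theorem 1.** Fix $d$. Take a sigmoid unit with zero bias and more than $K^d$ parents, all of weight $w$, and let $w\to0$. Then $\Delta=\Delta_{K^d}(F)$ is of order $w$, while the Taylor polynomials give $\varepsilon_d(F)=O(w^{d+1})$. So the exponent $Kd$ cannot be lowered below $d+1$. For such weakly coupled units, no other activation or polynomial can improve on the Taylor exponent by more than a constant factor.

## 5. Discussion

We have shown that the choice of activation cannot remove the cost of a polynomial energy. A unit that depends on $n$ parents has order at least a constant times $\log n$, and this rate is attained. If its probabilities are bounded away from 0 and 1, a sufficiently accurate polynomial of low degree exists only when the unit is close to one with few parents. Convergence of the Taylor scheme at every mean vector forces a definite amount of noise, whose least value is given by the modular function.

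Both theorems concern the energy of one unit. Errors from different units can cancel, so we do not obtain a lower bound on the error in the log-likelihood. Theorem 2 treats the Taylor expansion of the energy, and says nothing about the radius of convergence of Plefka's expansion.

The constant $K$ given by the proof is large. We do not know whether the corollary holds with $O(2^d)$ parents, as it does for Boolean functions. For fixed $c$ and $\Delta$, Theorem 1 gives an error of at least $2^{-O(d^2)}$, and we do not know whether this can be raised to $2^{-O(d)}$.

## Appendix A: Proof of Lemma 1

Let $N\ge1$ parents have $I_j=I_j(\eta)\ge\nu$. We find a large subcube on which $\eta$ is steeply monotone, and then bound its dimension.

Put $\theta=9^{-d}/80$. Keep each of the $N$ parents independently with probability $\rho=\theta/(2\sqrt{dN})$, obtaining a set $J$, and choose $x$ uniformly. For each of the $N$ parents define

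$$R_j=\sum_{\emptyset\ne A\subseteq J\setminus\{j\}}|\partial_{A\cup\{j\}}\eta(x)|.$$

By (4), the sum of $\mathbb E(\partial_{A\cup\{j\}}\eta)^2$ over all $k$-element sets $A$ not containing $j$ is at most $(4d)^kI_j$. The Cauchy–Schwarz inequality gives

$$\mathbb ER_j\le\sqrt{I_j}\sum_{k\ge1}(2\rho\sqrt{dN})^k\le2\theta\sqrt{I_j}.$$

Call $j$ *good* if $|\partial_j\eta(x)|\ge\sqrt{I_j/2}$ and $R_j\le\sqrt{I_j}/5$. By (5), this has probability at least $9^{-d}/4-10\theta=9^{-d}/8$. The event is independent of whether $j\in J$. So for some $x$ and $J$, the number $m$ of good members of $J$ satisfies

$$m\ge\frac{\rho N9^{-d}}8=\frac{81^{-d}\sqrt{N/d}}{1280}. \tag{8}$$

On the subcube through $x$ spanned by these parents, the increments of $\eta$ in each direction have constant sign and modulus at least $\sqrt\nu/2$. The same holds for $\eta^*$ with modulus at least $\sqrt\nu/4$. Orient the subcube so that $\eta^*$ increases, and choose a vertex $v$ on its middle level. Exchanging $F$ and $1-F$ if necessary, which reverses the orientation, assume that $\eta^*(v)\le0$.

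The subcube below $v$ has dimension at least $\lfloor m/2\rfloor$. On it, $-b^*=\ln(1+e^{\eta^*})$ is positive and has its maximum $B\ge c$ at $v$. The logarithmic derivative of $\ln(1+e^t)$ is at least $1-\sigma(t)$, which is at least $1/2$ for $t\le0$. Each step down from $v$ therefore lowers $-b^*$ by at least $B\sqrt\nu/16$, and lowers $-b$ by at least $B\sqrt\nu/32$.

We finish by symmetrization, as in Nisan and Szegedy (1994). Flip each coordinate of this lower subcube independently with probability $t$, starting from $v$, and let $\psi(t)$ be the mean of $-b$. This is a polynomial of degree at most $d$. On $[0,1]$ its values lie in an interval of length $B+2\varepsilon\le2B$. The Markov brothers' inequality gives

$$\lfloor m/2\rfloor\,B\sqrt\nu/32\le|\psi'(0)|\le2d^2B.$$

Hence $m\le129d^2/\sqrt\nu$. Together with (8), this gives $N\le K_1^d/\nu$. ∎

## Appendix B: Proof of Lemma 2

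The classical proof that (1) has no polynomial solutions eliminates the exponentials by differentiation and then compares degrees. We eliminate them with finite differences and then compare norms.

Regard all functions as functions of $y\in\{0,1\}^J$, evaluated at $x\oplus y$. Write $g[A]$ for the coefficient of $y^A$ in $g$.

**A reduction.** Let $(p,q,r)$ be one of

$$(a,b,\eta),\qquad(\eta,-b,a),\qquad(-\eta,-a,b),$$

chosen so that $D(r)$ is the largest of $D(a),D(b),D(\eta)$. In each case $r=p-q$, and $\pm e^{p^*}\pm e^{q^*}=1$ with fixed signs. Each of $p,q,r$ is within $2\varepsilon$ of its starred version and has $D_j\le2\tau$ for every $j$.

It suffices to bound $D(r)$, and we may assume that $D(r)\ge1$. The triangle inequality gives

$$\max(D(p),D(q))\ge D(r)/4. \tag{9}$$

We also need a crude bound on the smaller of the two. Let $\operatorname{osc}g$ be the maximum of $|g(y)-g(0)|$ over all $y$ with at most $d$ ones. Möbius inversion gives

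$$D(r)\le d\Lambda^d4^d(\operatorname{osc}r)^2\le\Lambda^{4d}(\operatorname{osc}r)^2,\qquad \operatorname{osc}p\le2^dD(p)^{1/2}.$$

The derivatives of $a^*,b^*,\eta^*$ with respect to $\eta^*$ have moduli in $[c,1]$. Hence $\operatorname{osc}r\le c^{-1}(\operatorname{osc}p+8\varepsilon)$, and it follows that $D(p)^{1/2}\ge c\Lambda^{-4d}$. The same holds for $q$. With (9),

$$D(p)D(q)\ge c^2\Lambda^{-8d}/4. \tag{10}$$

**A norm for products.** Define

$$\|g\|^2=\sum_{|A|\le3d}s^Ag[A]^2,\qquad\kappa=3^{3d/2}.$$

This is a norm on functions restricted to the points with at most $3d$ ones. A set $T$ is the union of $3^{|T|}$ ordered pairs of sets $A,B$, and $s^{A\cup B}\le s^As^B$. The Cauchy–Schwarz inequality therefore gives

$$\|gh\|\le\kappa\|g\|\|h\|.$$

Möbius inversion gives $\|g\|\le\Lambda^{5d}\max|g|$.

Let $\varphi(z)=(e^z-1)/z$. The Taylor coefficients of $e^z$, $\varphi(z)$ and $1/\varphi(z)$ all have modulus at most 1. Suppose that $\kappa\|g\|\le1/2$. The values of $g$ on the points considered are eigenvalues of multiplication by $g$, so they have modulus at most $1/2$. Summing the power series shows that multiplication by $e^g$, $\varphi(g)$ or $1/\varphi(g)$ increases norms by a factor of at most 2.

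**An upper bound.** Fix distinct $i,j,k\in J$. Let $g_i,g_j,g_k,g_{ij}$ denote the first and second differences of $g$ in the indicated coordinates, evaluated at $y_i=y_j=y_k=0$. They are functions of the remaining coordinates. For $l=i,k$ put

$$\alpha_l=e^{p_l^*}-1,\qquad\beta_l=e^{q_l^*}-1,$$

and let

$$\alpha'=e^{p_i^*}(e^{p_{ij}^*}-1),\qquad\beta'=e^{q_i^*}(e^{q_{ij}^*}-1).$$

Take differences of the equation $\pm e^{p^*}\pm e^{q^*}=1$ in direction $i$, in direction $k$, and in direction $i$ with $y_j=1$. We find that the vectors

$$(\alpha_i,\beta_i),\qquad(\alpha_k,\beta_k),\qquad\big(e^{r_j^*}(\alpha_i+\alpha'),\ \beta_i+\beta'\big)$$

are all orthogonal to the nonzero vector $(\pm e^{p^*},\pm e^{q^*})$, so they are parallel. Thus $\alpha_i\beta_k=\alpha_k\beta_i$ and $e^{r_j^*}(\alpha_i+\alpha')\beta_k=\alpha_k(\beta_i+\beta')$. Subtracting,

$$(e^{r_j^*}-1)\alpha_i\beta_k=\alpha_k\beta'-e^{r_j^*}\alpha'\beta_k.$$

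Division by $\varphi(r_j^*)\varphi(p_i^*)\varphi(q_k^*)$ gives

$$p_i^*r_j^*q_k^*=\Psi_1\,p_k^*q_{ij}^*-\Psi_2\,p_{ij}^*q_k^*. \tag{11}$$

Each of $\Psi_1,\Psi_2$ is a product of at most six factors $e^g$, $\varphi(g)$ or $1/\varphi(g)$, where $g$ is one of the starred differences.

Each unstarred difference has norm at most $\sqrt{2\tau}=1/(4\kappa)$. Starring changes it in norm by at most $\varepsilon'=8\varepsilon\Lambda^{5d}\le1/(4\kappa)$. So multiplication by $\Psi_1$ or $\Psi_2$ increases norms by a factor of at most 64. Take norms in (11) and remove the stars. This costs at most $\varepsilon'$ on the left and $128\varepsilon'$ on the right, so

$$\|p_ir_jq_k\|\le64\kappa\big(\|p_k\|\|q_{ij}\|+\|p_{ij}\|\|q_k\|\big)+129\varepsilon'.$$

We have $s_k\|p_k\|^2\le D_k(p)$ and $s_is_j\|q_{ij}\|^2\le\sum_{A\ni i,j}s^Aq[A]^2$. The latter sums over $i\ne j$ to at most $dD(q)$. The same bounds hold with $p$ and $q$ exchanged. Therefore

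$$\Sigma:=\sum_{i,j,k\text{ distinct}}s_is_js_k\|p_ir_jq_k\|^2\le6\cdot64^2\kappa^2d\,D(p)D(q)+3\cdot129^2\Lambda^3\varepsilon'^2.$$

By (10) and $\varepsilon\le c\Lambda^{-25d}$, the last term is at most $D(p)D(q)$. Hence

$$\Sigma\le2^{15}d\,27^dD(p)D(q). \tag{12}$$

**A lower bound.** For ordinary polynomials in variables $z_l$, define

$$\Big|\sum_\gamma c_\gamma z^\gamma\Big|^2=\sum_\gamma\gamma!\,c_\gamma^2.$$

Bombieri's inequality states that $|gh|\ge|g||h|$ for homogeneous $g$ and $h$ (Beauzamy, Bombieri, Enflo, & Montgomery, 1990). For polynomials of degree at most $d$, not necessarily homogeneous, it implies

$$|g_1g_2g_3|^2\ge(3e)^{-3d}|g_1|^2|g_2|^2|g_3|^2. \tag{13}$$

To see this, replace each $g$ by $z_0^d\,g(\sqrt d\,z/z_0)$. The squared norm of its part of degree $t$ is multiplied by $(d-t)!\,d^t\ge d!\ge(d/e)^d$. For the product, the corresponding multiplier is $(3d-t)!\,d^t\le(3d)^{3d}$.

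Put $\tilde p_A=\sqrt{s^A}\,p[A]$ and $P=\sum_A\tilde p_Az^A$, and define $Q$ and $R$ likewise. Then $|\partial P/\partial z_i|^2=D_i(p)$. For all $i,j,k\in J$, distinct or not, let

$$\Pi_{ijk}=\frac{\partial P}{\partial z_i}\,\frac{\partial R}{\partial z_j}\,\frac{\partial Q}{\partial z_k}.$$

By (13),

$$\sum_{i,j,k}|\Pi_{ijk}|^2\ge(3e)^{-3d}D(p)D(r)D(q). \tag{14}$$

**Comparison.** Both $\Pi_{ijk}$ and $\sqrt{s_is_js_k}\,p_ir_jq_k$ expand into terms indexed by sets $A\ni i$, $B\ni j$ and $C\ni k$. We take the second expression to be zero unless $i,j,k$ are distinct.

The terms with $A,B,C$ pairwise disjoint agree under the substitution $z_l=y_l/\sqrt{s_l}$. They form a multilinear polynomial of degree at most $3d$, on which the two norms coincide.

Consider the remaining terms, for fixed $i,j,k$. A monomial $y^T$ arises from at most $7^{3d}$ triples of sets, and its weight $s^T$ is at most the product of the three separate weights. A monomial $z^\gamma$ arises from at most $\prod_l\binom3{\gamma_l}$ triples, and $\gamma!\prod_l\binom3{\gamma_l}\le3^{3d}$. By Cauchy–Schwarz, in either expansion the squared norms of the remainders sum over $i,j,k$ to at most $7^{3d}\,\Xi$, where

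$$\Xi=\sum_{A,B,C\text{ not pairwise disjoint}}|A||B||C|\ \tilde p_A^2\,\tilde r_B^2\,\tilde q_C^2.$$

The triples with $A\cap B\ne\emptyset$ contribute at most

$$d^2D(q)\sum_lD_l(p)D_l(r)\le2\tau d^2D(p)D(q).$$

Those with $B\cap C\ne\emptyset$ obey the same bound. Those with $A\cap C\ne\emptyset$ contribute at most

$$2\tau d^2\min(D(p),D(q))\,D(r)\le8\tau d^2D(p)D(q),$$

by (9). So $\Xi\le12\tau d^2D(p)D(q)$.

The triangle inequality now gives $\sum|\Pi_{ijk}|^2\le3(\Sigma+2\cdot7^{3d}\Xi)$. Insert (12) and (14), and divide by $D(p)D(q)$, which is positive by (10). We obtain

$$D(r)\le3(3e)^{3d}\big(2^{15}d\,27^d+24d^2\,7^{3d}\tau\big).$$

Since $D(a)+D(b)\le2D(r)$, the lemma follows. ∎
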